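# A Sharp Threshold for Robust Estimation of Tree Structured Ising Models under Neighbor-Dependent Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Katiyar, Shah and Caramanis showed that a tree structured Ising model can be learned, up to exchanging leaves with their neighbors, under unknown flip probabilities bounded by any $q<1/2$. We determine how far this extends when a node's flip probability may depend on its own state and on the states of its neighbors. There is a sharp threshold at $q_c=\rho/(1+\rho)$, where $\rho$ is the minimum edge strength. For $q\ge q_c$, every tree can produce exactly uniform samples. For $q<q_c$, an efficient algorithm recovers the tree up to rearrangements of radius $O(\log\frac1{q_c-q})$ from $O((q_c-q)^{-4}\log n)$ samples. We prove matching lower bounds on both the radius and the number of samples. We also locate, within a factor of 10, the smaller noise level at which the original equivalence class stops being identifiable.

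## 1 Introduction

Tree structured Ising models can be learned from clean samples by the Chow-Liu algorithm [6]. When each variable is read by a sensor with its own unknown error probability, that algorithm can fail. Katiyar, Shah and Caramanis [1] proved that very little is actually lost. For any bound $q<1/2$ on the error probabilities, $O(\log n)$ samples determine the tree up to a small equivalence class, in which leaves trade places with their neighbors.

Their noise is independent of the signal. Casanellas, Garrote-López and Zwiernik [3] showed that the class remains identifiable when a sensor's error probability depends on the variable it measures. In this paper, the error probability may also depend on the adjacent variables, as it does when nearby sensors suffer from crosstalk.

The conditional independences used in [1, 3] then fail, and the noise can cancel the interactions. For example, give every edge correlation $-1/2$, use no external field, and let each non-root sensor read its parent's value one third of the time. The readings are independent fair coins, whatever the tree. We show that this example is extremal: under any smaller bound on the error probabilities, the tree is determined up to local rearrangements.

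**Key Contributions**

Let $\rho$ and $R$ be the lower and upper bounds on the edge strengths, and put
$$q_c=\frac{\rho}{1+\rho},\qquad \gamma=(1-q)\rho-q=(1+\rho)(q_c-q),\qquad q_e=q_c\,\frac{1-R}{1-\rho R}.$$

1. For $q\ge q_c$, the samples may carry no information about the tree. For $q<q_c$, the unidentifiability has radius $O(\log(1/\gamma))$, regardless of the size and degrees of the tree (Theorem 1).
2. This radius is attained, already by chains (Theorem 2).
3. The equivalence class of [1] is efficiently recoverable for $q\le q_e/10$ and unidentifiable for $q\ge q_e$ (Theorem 3).
4. An efficient algorithm attains the optimal order of the radius with $O(\gamma^{-4}\log n)$ samples (Theorem 4). This many samples are necessary even for radius about $\sqrt n$ (Theorem 5).

The positive results allow external fields and couplings of either sign. The lower bounds use zero-field ferromagnets. Rates in $\gamma$ and $n$ are for fixed bounds on the edge strengths and the means.

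## 2 Related Work

For signal-independent noise, Tandon, Yuan and Tan [2] improved the sample complexity of [1] and proved a lower bound. Katiyar, Basu, Shah and Caramanis [4] treated larger alphabets. Identifiability of the equivalence class under arbitrary invertible single-node channels appears in [3, 4]. Nikolakakis, Kalogerias and Sarwate [5] gave conditions under which Chow-Liu succeeds on noisy data. In these works each sensor's channel takes only its own variable as input. To our knowledge, no recovery threshold was known for channels that also depend on the neighbors.

Bounded, instance-dependent flip probabilities are known in classification as Massart noise [8]. Semirandom and adversarial corruptions of tree models have been studied for inferring the root state [9, 10], rather than for learning the tree.

One can also treat our noise as an arbitrary $O(q)$ perturbation of the correlations. In zero field this gives exact recovery by Chow-Liu when $q$ is a small multiple of $\rho(1-R)$. Chow-Liu++ [7] gives a model whose pairwise correlations have error $O(q)$. Neither guarantee gives structure recovery up to $q_c$, near which adjacent readings can be exactly uncorrelated.

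We borrow two algorithmic ideas. Our conversion of a graph into a tree, and the argument bounding its clusters, follow the layering partition method as presented by Chepoi, Dragan, Newman, Rabinovich and Vaxès [12]. Our recovery of splits in Theorem 3 adapts the method of Daskalakis, Mossel and Roch [11]. We prove the versions we need.

## 3 Identifiability Result

**Problem Setup:** Let $X\in\{-1,1\}^n$, $n\ge4$, follow an Ising model on a tree $T$, with graph distance $d_T$. Write $\sigma_i^2$, $\Sigma_{ij}$ and $\rho_{ij}$ for its variances, covariances and correlations. Conditional expectations given one binary variable are affine, and $\mathbb E[X_i\mid X_j]$ has slope
$$b_{ij}=\Sigma_{ij}/\sigma_j^2 .$$
It follows that correlations multiply along paths. We observe $m$ independent samples of a noisy version $Y$ of $X$, and write $C_{ij}=\operatorname{Cov}(Y_i,Y_j)$.

### Equivalence Class and Distance between Trees

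An *equivalence cluster* consists of an internal node and the leaves attached to it. The class $\mathcal T_T$ of [1] contains the trees obtained from $T$ by permuting labels within these clusters.

Removing an edge splits the nodes into two parts. Call the split *nontrivial* if both parts have at least two nodes. Two nodes share a cluster exactly when no nontrivial split separates them. Two clusters are adjacent exactly when just one such split separates them. Hence knowing $\mathcal T_T$ is the same as knowing the nontrivial splits.

We measure larger rearrangements by the *radius*
$$\Delta(T,T')=\max\Big\{\max_{ij\in T}d_{T'}(i,j),\ \max_{ij\in T'}d_T(i,j)\Big\}.$$
Equivalent trees have $\Delta\le3$.

### Model Assumptions

**Assumption 1** (Bounded variance). $\sigma_i^2\ge\nu>0$ for all $i$.

**Assumption 2** (Bounded edge strength). For every ordered pair of adjacent nodes, $|b_{ij}|\ge\rho$ and $|\rho_{ij}|\le R$, where $0<\rho\le R<1$.

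**Assumption 3** (Neighbor-dependent noise). Given $X$, the coordinates are flipped independently. The flip probability $q_i(X)$ is an unknown function of $X_i$ and its neighbors in $T$. It takes values in $[0,q]$, where $0<q<1/2$.

We call a model satisfying these assumptions *admissible*. Since $\rho_{ij}^2=b_{ij}b_{ji}$, every edge has $|\rho_{ij}|\ge\rho$. In zero field, Assumption 2 is the assumption of [1] with $\rho=\rho_{min}$ and $R=\rho_{max}$. With fields, the assumptions of [1] imply ours with $\nu=1-\mu_{max}^2$ and $\rho=\rho_{min}\sqrt\nu$.

Assumption 3 allows exactly the conditional means
$$f_i:=\mathbb E[Y_i\mid X]=(1-q)X_i+qZ_i,\tag{1}$$
where $Z_i=X_i(1-2q_i(X)/q)$ is an arbitrary $[-1,1]$-valued function of $X_i$ and its neighbors. The law of $Y$ is determined by the moments
$$\mathbb E\,Y_S:=\mathbb E\prod_{i\in S}Y_i=\mathbb E\prod_{i\in S}f_i .$$

In the positive results we may assume that all edge correlations are positive. Changing the signs of suitable pairs $(X_i,Y_i)$ achieves this, and our procedures use only absolute covariances.

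### The threshold for limited unidentifiability

For $q<q_c$, set
$$t=\gamma^2\nu\rho,\qquad D=2+\frac{\log(4/t)}{\log(1/R)} .$$

**Theorem 1.**

*(a) If $q<q_c$ and admissible models on $T$ and $T'$ give the same law of $Y$, then $\Delta(T,T')\le3D$.*

*(b) If $q\ge q_c$, every tree carries an admissible zero-field model for which $Y$ is uniform on $\{-1,1\}^n$. Consequently, for every estimator $\hat T$, every sample size and every $k\ge1$, some admissible chain model has $\mathbb P(\Delta(\hat T,T)\le k)\le 2k/(n-1)$.*

For an edge $ij$, let $a_{ij}=\operatorname{Cov}(Y_i,X_j)/\sigma_j^2$. This is the slope of $\mathbb E[Y_i\mid X_j]$, so $|a_{ij}|\le1$. It measures how much of sensor $i$'s signal is visible from the direction of $j$. The next lemma says that below $q_c$ no direction is lost, and that each sensor can nearly lose at most one direction.

**Lemma 1.** *Let $q<q_c$, let the edge correlations be positive, and put $\kappa=\rho\nu(1-R^2)/8$.*

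*(a) Every edge has $a_{ij}\ge\gamma$.*

*(b) If $j\ne k$ are neighbors of $i$, then $\max(a_{ij},a_{ik})\ge\kappa$.*

*(c) Let $d=d_T(i,j)\ge2$, and let $i',j'$ be the neighbors of $i,j$ on the path between them. Then $C_{ij}=a_{ii'}\Sigma_{i'j'}a_{jj'}$. In particular, $\gamma^2\nu\rho^{d-2}\le C_{ij}\le R^{d-2}$.*

Part (c) excludes adjacent pairs, whose covariance can vanish. We therefore connect the tree through pairs that are not adjacent. Put
$$L=\max\Big\{1,\Big\lfloor \frac{\log(\kappa/\gamma)}{\log(1/\rho)}\Big\rfloor\Big\}.$$

**Lemma 2.** *Let $q<q_c$. Let $G$ be a graph on $[n]$ that contains every pair with $|C_{ij}|\ge t$ and only pairs with $|C_{ij}|\ge t/4$.*

*(a) Every edge of $G$ has $d_T\le D$.*

*(b) If $G$ is disconnected, then $T$ is a star. If $G$ is connected, then every edge of $T$ has $d_G\le3$.*

*(c) If $G$ is connected, then $d_G(x,y)\le9\lceil d_T(x,y)/L\rceil$ for all $x,y$.*

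Both lemmas are proved in Appendix A.

*Proof of Theorem 1.* (a) The graph $G=\{ij:|C_{ij}|\ge t\}$ is the same for both models. If it is disconnected, both trees are stars and $\Delta\le2$. Otherwise, the ends of an edge of either tree are joined by at most three edges of $G$. Each of these has length at most $D$ in the other tree.

(b) Take any tree Ising model, root it, and leave the root noiseless. Let a node $i$ with parent $j$ report $-\operatorname{sgn}(b_{ij})X_j$ with probability $|b_{ij}|/(1+|b_{ij}|)$, and $X_i$ otherwise. Then
$$f_i=\frac{X_i-b_{ij}X_j}{1+|b_{ij}|}.$$
The conditional mean of $f_i$, given all variables outside the subtree rooted at $i$, is constant. If $i$ is a deepest node of $S$, the other factors of $\prod_{l\in S}f_l$ depend only on those variables. By induction, $\mathbb E Y_S=\prod_{i\in S}\mathbb E Y_i$, so the readings are independent.

With zero field and all edge correlations $\rho$, the readings are also unbiased, and all flip probabilities are at most $q_c$.

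Finally, use this model on a uniformly random chain $T$. Then $\hat T$ is independent of $T$. Any given edge of $\hat T$ has $d_T\le k$ with probability at most $2k/(n-1)$. ∎

The bound in part (a) grows like $\log(1/\gamma)$ near the threshold. This growth is necessary.

**Theorem 2.** *Let $q<q_c$, let $k\ge1$ be an integer with $\rho^{2k+1}(1-\rho)\ge\gamma$, and let $n\ge2k+3$. There are admissible zero-field models on two chains $T,T'$ with the same law of $Y$ and with $\Delta(T,T')\ge2k+1$. Every tree $\hat T$ satisfies*
$$\max\{\Delta(\hat T,T),\Delta(\hat T,T')\}\ge k .$$
*If $n=2k+3$, an admissible model on a star also gives this law.*

The largest permitted $k$ is $\frac{\log(1/\gamma)}{2\log(1/\rho)}-O(1)$. The proof, in Appendix B, chooses the noise so that $2k+1$ consecutive sensors all appear to measure the same hidden variable.

We next ask when the full conclusion of [1] survives.

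**Theorem 3.**

*(a) If $q\le q_e/10$, a polynomial-time algorithm recovers $\mathcal T_T$ with probability at least $1-\tau$ from*
$$O\big(\nu^{-6}\rho^{-4}(1-R)^{-2}\log(n/\tau)\big)$$
*samples. The implied constant is absolute.*

*(b) If $q\ge q_e$, then for every $n\ge4$ two inequivalent chains carry admissible zero-field models with the same law of $Y$.*

Part (a) is proved in Appendix C and part (b) in Appendix B. Since $1-\rho\le1-\rho R\le 1-\rho^2$, the threshold for the equivalence class has order $\rho(1-R)/(1-\rho)$, uniformly in all parameters. We do not determine its exact value.

## 4 Algorithm

The algorithm thresholds the covariances and converts the resulting graph into a tree. It needs only the samples and the number $t$.

**Algorithm 1.**

1. Compute the empirical covariances $\hat C_{ij}$, and let $G=\{ij:|\hat C_{ij}|\ge t/2\}$.
2. If $G$ is disconnected, return any star.
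3. Choose a root $o$. Let layer $k$ consist of the nodes at distance $k$ from $o$ in $G$.
4. Divide each layer $k\ge1$ into groups. Two nodes share a group if $G$ joins them by a path inside the layers $\ge k$.
5. For each group, choose one node of the preceding layer that has a $G$-neighbor in the group. Join that node to every member of the group, and return the resulting graph $\hat T$.

Each node other than $o$ receives one parent in the preceding layer, so $\hat T$ is a tree. The groups can be found in $O(n^2)$ time by adding layers from the outside inward and merging components. The total running time is $O(n^2m)$.

**Need for long edges:** Using only Lemma 2(a,b), the analysis would give radius $O(\log^2(1/\gamma))$. Part (c) shows that $G$ crosses a distance of order $\log(1/\gamma)$ in a bounded number of steps. This removes the extra logarithm.

**Theorem 4.** *Let $q<q_c$ and*
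$$m\ge\frac{288}{\gamma^4\nu^2\rho^2}\log\frac{2n^2}{\tau}.$$
*For every admissible model, with probability at least $1-\tau$, the output of Algorithm 1 satisfies*
$$\max_{ij\in T}d_{\hat T}(i,j)\le9,\qquad \max_{ij\in\hat T}d_T(i,j)\le \hat D:=K\log(2/\gamma),$$
*where $K$ depends only on $\rho,R,\nu$.*

The proof is in Appendix D. The two inequalities imply that the path between two nodes in $\hat T$ stays within $T$-distance $9\hat D$ of their true path. Hence $\hat T$ correctly pairs every non-star set of four nodes whose two connecting paths are more than $18\hat D$ apart.

The number of samples cannot be improved in its dependence on $\gamma$ and $n$, even for a much weaker goal.

**Theorem 5.** *Let $0<\gamma\le\rho(1-\rho)/2$. Suppose $M=\lfloor\sqrt{n-2}\rfloor$ satisfies $M\ge16$ and $\rho^M\le\gamma^2$. If an estimator achieves $\Delta(\hat T,T)\le M$ with probability at least $1/2$ on every admissible zero-field model, then*
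$$m\ge\frac{\rho^2(1-\rho)}{16}\cdot\frac{\log M}{\gamma^4}.$$

The proof, in Appendix E, hides one leaf at the end of one of $M$ long paths. It bounds the information in the full joint law, so it also covers estimators that use higher moments.

## 5 Examples

The following values come from the formulas above.

**Four nodes.** For $\rho=R=1/2$ we have $q_c=1/3$ and $q_e=2/9$. On the zero-field chain $1-2-3-4$, let node 2 report $-X_1$ and node 3 report $-X_4$, each with probability $2/9$. All other reports are correct. The odd moments vanish, and
$$C_{12}=C_{13}=C_{24}=C_{34}=\tfrac16,\qquad C_{23}=\tfrac29,\qquad C_{14}=\tfrac18,\qquad \mathbb E\,Y_1Y_2Y_3Y_4=\tfrac1{36}.$$
This law is symmetric in nodes 2 and 3, so the inequivalent chain $1-3-2-4$ also produces it.

**The experimental setting of [1].** The main chain experiments there use zero field, couplings in $[0.7,1.2]$ and $q_{max}=0.15$. With $\rho=\tanh0.7$ and $R=\tanh1.2$, we get $q_e\approx0.126$ and $q_c\approx0.377$. At that noise level, neighbor dependence can already make the equivalence class unidentifiable. Recovery up to local rearrangements remains possible at two and a half times that level.

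## A Proofs of Lemma 1 and Lemma 2

### A.1 Proof of Lemma 1

Let $z_j=\frac12\big(\mathbb E[Z_i\mid X_j=1]-\mathbb E[Z_i\mid X_j=-1]\big)$. By (1),
$$a_{ij}=(1-q)b_{ij}+qz_j\ge\gamma+q(1+z_j).$$
Since $1\pm Z_i\ge0$,
$$1+z_j=\tfrac12\sum_{s=\pm1}\mathbb E[1+sZ_i\mid X_j=s]\ \ge\ \tfrac12\mathbb E[1+X_jZ_i]\ \ge\ 0 .$$
This proves (a).

Adding these inequalities for $j$ and $k$ gives
$$a_{ij}+a_{ik}\ge2\gamma+\tfrac q2\,\mathbb E[2+(X_j+X_k)Z_i]\ge(\gamma+q)\,\mathbb P(X_j\ne X_k).$$
Here $\gamma+q=(1-q)\rho\ge\rho/2$, and
$$4\,\mathbb P(X_j\ne X_k)\ge\operatorname{Var}(X_j-X_k)\ge2\sigma_j\sigma_k(1-\rho_{jk})\ge2\nu(1-R^2).$$
Thus $a_{ij}+a_{ik}\ge2\kappa$, which proves (b).

For (c), note that $C_{ij}=\operatorname{Cov}(f_i,f_j)$. The function $f_i$ depends only on $X_{i'}$ and the component of $T-i'$ containing $i$. The function $f_j$ involves no variable of that component. They are therefore independent given $X_{i'}$, so
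$$C_{ij}=a_{ii'}\operatorname{Cov}(X_{i'},f_j).$$
Likewise $X_{i'}$ and $f_j$ are independent given $X_{j'}$, so the last covariance equals $\Sigma_{i'j'}a_{jj'}$. The stated bounds follow from (a) and $\nu\rho^{d-2}\le\Sigma_{i'j'}\le R^{d-2}$. ∎

### A.2 Proof of Lemma 2

(a) An edge of $G$ with $d_T=d\ge2$ has $R^{d-2}\ge t/4$, so $d\le D$.

(b) By Lemma 1(c), $G$ contains all pairs at distance 2 or 3 in $T$. If $T$ is not a star, each of its edges lies on some path $x_1x_2x_3x_4$ of $T$. Then $G$ contains the path $x_3x_1x_4x_2$. So every edge of $T$ has $d_G\le3$, and $G$ is connected. If $T$ is a star, its leaves form a clique in $G$, and a connected $G$ has diameter at most 2.

(c) Say that $i$ is *visible from* $j$ if $a_{ii'}\ge\kappa$, where $i'$ is the neighbor of $i$ toward $j$. We claim that if $i$ is visible from $j$ and $d=d_T(i,j)\le L$, then $d_G(i,j)\le3$. For $d=1$ this is (b). For $2\le d\le L$ we have $\rho^L\ge\gamma/\kappa$, so
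$$C_{ij}\ge\kappa\gamma\nu\rho^{d-2}\ge\gamma^2\nu\ge t,$$
and $ij\in G$.

Now take a path $x=u_0,\dots,u_d=y$ in $T$ with $d\le L$. Let $s$ be the largest index such that $s=0$ or $u_s$ is visible from $x$. Then $d_G(x,u_s)\le3$.

If $s<d$, then $d_G(u_s,u_{s+1})\le3$ by (b). The node $u_{s+1}$ is not visible from $x$. By Lemma 1(b), it either equals $y$ or is visible from $y$, so $d_G(u_{s+1},y)\le3$.

In all cases $d_G(x,y)\le9$. For longer paths, cut the path into pieces of length at most $L$. ∎

## B Proofs of Theorem 2 and Theorem 3(b)

Consider a zero-field chain with positive edge correlations, indexed by consecutive integers. Choose $w_i>0$ such that $\rho_{ij}=w_j/w_i$ for $i<j$.

Say that $i$ *leans on* a neighbor $j$ at rate $p$ if it reports $-X_j$ with probability $p$ and $X_i$ otherwise. This is admissible for $p\le q$. If that edge has correlation $r$, define
$$(g_i^-,g_i^+)=\begin{cases}(1-p-pr,\ \ 1-p-p/r)&\text{if }j=i+1,\\ (1-p-p/r,\ \ 1-p-pr)&\text{if }j=i-1.\end{cases}$$
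For a noiseless node put $g_i^\pm=1$. Set $\alpha_i=g_i^+/w_i$ and $\beta_i=g_i^-w_i$.

**Lemma 3.** *Suppose every node is noiseless or leans on one neighbor, and no two nodes lean on each other. Then the odd moments of $Y$ vanish, and for $S=\{s_1<\dots<s_{2l}\}$,*
$$\mathbb E\,Y_S=\alpha_{s_1}\beta_{s_2}\alpha_{s_3}\beta_{s_4}\cdots\alpha_{s_{2l-1}}\beta_{s_{2l}}.$$

*Proof.* Each $f_i$ is odd in $X$, so the odd moments vanish. The edge variables $\xi_e=X_iX_{i+1}$ are independent, with means $\rho_e$. A node leaning along $e$ has $f_i=X_i(1-p-p\xi_e)$, and distinct nodes use distinct edges.

We have $\prod_{i\in S}X_i=\prod_{e\in F}\xi_e$, where $F$ is the set of edges in the intervals $[s_1,s_2],[s_3,s_4],\dots$. Without noise, the moment is $\prod_{e\in F}\rho_e$. A node of $S$ leaning along $e$ multiplies it by $1-p-p/\rho_e$ if $e\in F$, and by $1-p-p\rho_e$ otherwise.

At a node of odd rank in $S$, only the right edge belongs to $F$, so its multiplier is $g^+$. At a node of even rank, only the left edge belongs to $F$, so its multiplier is $g^-$. Finally, $\prod_{e\in F}\rho_e=(w_{s_2}/w_{s_1})(w_{s_4}/w_{s_3})\cdots$. ∎

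Both constructions use the function
$$h(p)=\frac{1-p-p/\rho}{1-p-p\rho}.$$

### B.1 Proof of Theorem 2

Take a chain $T$ containing the nodes $-k-1,\dots,k+1$. Give every edge correlation $\rho$, and let $w_i=\rho^i$. The function $h$ is continuous on $[0,q]$, with $h(0)=1$ and
$$h(q)=\frac{\gamma}{\rho(1-\rho+\gamma)}\le\rho^{2k}.$$
For $1\le i\le k$, choose $p_i\in[0,q]$ with $h(p_i)=\rho^{2i}$. Let $i$ lean on $i+1$ and let $-i$ lean on $-i-1$, both at rate $p_i$. All other nodes are noiseless.

Writing $p_0=0$, we obtain for $0\le i\le k$
$$\alpha_i=\beta_i=\alpha_{-i}=\beta_{-i}=\lambda_i:=(1-p_i-p_i\rho)\rho^i .$$
By Lemma 3, a node $i\in S\cap[-k,k]$ contributes $\lambda_{|i|}$ whatever its rank. Exchanging $k$ and $-k$ does not change the rank of any node outside this interval. The law of $Y$ is therefore invariant under the exchange.

Relabeling the model in this way gives an admissible model on a chain $T'$ with the same law. The edge $\{k,k+1\}$ of $T$ has $d_{T'}=2k+1$.

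For every $x\ne k$ we have $d_T(k,x)+d_{T'}(k,x)\ge2k$. Taking $x$ to be a neighbor of $k$ in $\hat T$ proves the claim about $\hat T$.

Now let $n=2k+3$. In an even set, the left endpoint can only have odd rank and the right endpoint only even rank. Each contributes $\lambda_{k+1}:=\rho^{k+1}$. Thus $\mathbb E Y_S=\prod_{i\in S}\lambda_{|i|}$ for every even $S$.

We have $\lambda_0=1$. Since $1-p_i-p_i\rho\in[1-\rho,1]$, all other $\lambda_i$ lie in $[\gamma,\rho]$. Consider a star with noiseless center $0$ and edge correlations $\rho$. A leaf leaning on the center at rate $p$ has
$$\mathbb E[Y_i\mid X_0]=((1-p)\rho-p)X_0 .$$
As $p$ ranges over $[0,q]$, this coefficient covers $[\gamma,\rho]$. Choosing it to be $\lambda_{|i|}$ matches all moments. ∎

### B.2 Proof of Theorem 3(b)

On the chain $1,\dots,n$, give edge $23$ correlation $R$ and all other edges correlation $\rho$. Let 2 lean on 1 and let 3 lean on 4, both at rate $q_e$. All other nodes are noiseless.

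Put $g=(1-\rho)/(1-\rho R)$. Direct substitution gives
$$1-q_e-q_e\rho=g,\qquad 1-q_e-q_e/\rho=Rg,$$
that is, $h(q_e)=R$. Normalizing $w_2=1$ and $w_3=R$, we get $\alpha_2=\alpha_3=g$ and $\beta_2=\beta_3=Rg$.

These nodes are consecutive, so Lemma 3 shows that the law is invariant under exchanging them. The chain $1,3,2,4,\dots,n$ therefore gives the same law. It lacks the nontrivial split $\{1,2\}\mid\{3,\dots,n\}$, so it is not in $\mathcal T_T$. ∎

## C Proof of Theorem 3(a)

We use the following concentration bound here and in Appendix D:
$$m\ge18\varepsilon^{-2}\log(2n^2/\tau)\quad\Longrightarrow\quad \mathbb P\Big(\max_{i\ne j}|\hat C_{ij}-C_{ij}|\le\varepsilon\Big)\ge1-\tau.\tag{2}$$
Indeed, Hoeffding's inequality and a union bound put all empirical means of $Y_i$ and $Y_iY_j$ within $\varepsilon/3$ of their expectations.

### C.1 Comparison with signal-independent noise

Let $\theta_i$ be the slope of $\mathbb E[Y_i\mid X_i]$. By (1), $\theta_i\in[1-2q,1]$.

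**Lemma 4.** *If $q\le q_e/10$, then $\theta_i\ge0.95$, and for all $i\ne j$,*
$$\Big|\frac{C_{ij}}{\theta_i\theta_j\Sigma_{ij}}-1\Big|\le\frac29(1-R).$$

*Proof.* Since $R\ge\rho$, we have $q_e\le\rho/(1+\rho)^2\le1/4$. Hence $q\le1/40$ and $\theta_i\ge0.95$. Also
$$\omega:=\frac{q(1-\rho^2)}{\rho}\le\frac{(1-\rho)(1-R)}{10(1-\rho R)}\le\frac{1-R}{10}.$$

For an edge $ij$, let $U_{ij}=\mathbb E[f_i\mid X_i,X_j]-\mathbb E[f_i\mid X_i]$. For fixed $X_i$, the function $\mathbb E[Z_i\mid X_i,X_j]$ is affine in $X_j$ with slope in $[-1,1]$. Therefore
$$|U_{ij}|\le q\,\big|X_j-\mathbb E[X_j\mid X_i]\big|\le2q .$$
The mean absolute deviation of a $\pm1$ variable equals its variance, so
$$\mathbb E|U_{ij}|\le q\,\mathbb E\operatorname{Var}(X_j\mid X_i)=q\sigma_j^2(1-\rho_{ij}^2)\le\omega\Sigma_{ij}.\tag{3}$$
The last step uses $\sigma_j^2=\Sigma_{ij}/b_{ij}$.

Now $\mathbb E[f_i\mid X_i,X_j]=\text{const}+\theta_iX_i+U_{ij}$ and $\mathbb E U_{ij}=0$. So (3) gives $|a_{ij}/b_{ij}-\theta_i|\le\omega$.

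If $i,j$ are not adjacent, then $\Sigma_{ij}=b_{ii'}\Sigma_{i'j'}b_{jj'}$. Lemma 1(c) gives
$$|C_{ij}/\Sigma_{ij}-\theta_i\theta_j|\le(\theta_i+\theta_j)\omega+\omega^2 .$$

If they are adjacent, then $f_i$ and $f_j$ are independent given $(X_i,X_j)$. Hence $C_{ij}=\operatorname{Cov}(\theta_iX_i+U_{ij},\,\theta_jX_j+U_{ji})$, and (3) gives
$$|C_{ij}/\Sigma_{ij}-\theta_i\theta_j|\le(\theta_i+\theta_j)\omega+2q\omega .$$

In both cases the relative error is at most $\big(\frac{0.2}{0.95}+\frac{0.01}{0.95^2}\big)(1-R)\le\frac29(1-R)$. ∎

### C.2 Recovering the splits

Put
$$r=\nu\rho/10,\qquad \delta=\log(1/R),\qquad \varepsilon=\nu r^2(1-R)/400 .$$
We work on the event in (2), which requires the number of samples stated in the theorem.

**Procedure.** Form $G_1=\{ij:|\hat C_{ij}|\ge\nu\rho/4\}$. For each $ij\in G_1$, do the following.

1. Let $B$ be the set of $x\notin\{i,j\}$ with $|\hat C_{xi}|,|\hat C_{xj}|\ge\nu r^2/4$.
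2. Sort $B$ by $\varphi(x)=\log|\hat C_{xj}|-\log|\hat C_{xi}|$.
3. For each gap larger than $\delta$ between consecutive values, put the lower part with $i$ and the upper part with $j$. Give every remaining node the side of a $G_1$-nearest node of $B\cup\{i,j\}$. Record this split.

This takes polynomial time. We show that the recorded splits are exactly the nontrivial splits of $T$.

**The sets $G_1$ and $B$.** Lemma 4 gives $0.7\nu|\rho_{xy}|\le|C_{xy}|\le\frac{11}9|\rho_{xy}|$. Thus $G_1$ contains $T$, and every edge of $G_1$ has $|\rho_{xy}|\ge r$. Also, $B$ contains every $x\notin\{i,j\}$ with $|\rho_{xi}|,|\rho_{xj}|\ge r^2$.

**Gaps correspond to edges.** For $x\in B$, let $x^*$ be the node of the path $[i,j]$ closest to $x$. By convexity, $|u|\le c(1-R)$ implies $|\log(1+u)|\le c\delta$ for $0\le c\le1$. Each logarithm in $\varphi(x)$ therefore has error at most $2\delta/9$ from Lemma 4 and at most $\delta/100$ from sampling. Hence, for a number $c_{ij}$ not depending on $x$,
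$$\big|\varphi(x)-c_{ij}-2\log(1/|\rho_{ix^*}|)\big|<\delta/2 .$$
Each edge of the path adds at least $\delta$ to $\log(1/|\rho_{ix^*}|)$. So nodes with the same projection differ by less than $\delta$. Nodes with different projections differ by more than $\delta$, in the correct order. Each gap therefore divides $B\cup\{i,j\}$ as some edge $e$ of $[i,j]$ does, with at least two nodes on each side.

**The extension is correct.** Suppose $xy\in G_1$ crosses $e$. The path $[x,y]$ meets $[i,j]$ at a node $z$, so
$$|\rho_{xi}|\ge|\rho_{xz}||\rho_{zi}|\ge r^2 .$$
The same holds with $y$ in place of $x$ or $j$ in place of $i$. Thus $x,y\in B\cup\{i,j\}$. A shortest $G_1$-path from an outside node to this set cannot cross $e$, so step 3 records the split of $e$.

**Every nontrivial split is found.** Let $ij$ be an edge of $T$ whose ends are both internal. Then $B$ contains a neighbor of $i$ and a neighbor of $j$. Their projections differ, so a gap occurs and the split of $ij$ is recorded. ∎

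## D Proof of Theorem 4

Apply (2) with $\varepsilon=t/4$. On that event, $G$ satisfies the hypothesis of Lemma 2. If $G$ is disconnected, then $T$ and $\hat T$ are both stars and $\Delta\le2$. Suppose that $G$ is connected.

**True edges are short in $\hat T$.** Let $xy\in G$. If $x$ and $y$ share a layer, they share a group, so $d_{\hat T}(x,y)\le2$.

Otherwise, say $y$ is in layer $k$ and $x$ is in layer $k-1$. The parent of $y$ in $\hat T$ is joined to $x$ by a $G$-path within the layers $\ge k-1$. So it equals $x$ or shares a group with $x$, and $d_{\hat T}(x,y)\le3$.

By Lemma 2(b), every edge of $T$ has $d_{\hat T}\le9$.

**Edges of $\hat T$ are short in $T$.** Let $x,y$ share a group in layer $k$, and let $c$ be the median of $o,x,y$ in $T$. Any $G$-path between two of $o,x,y$ contains a node within $T$-distance $D$ of $c$. To see this, replace its edges by their $T$-paths, each of length at most $D$. The resulting walk must visit $c$.

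Choose such a node $x'$ on a shortest $G$-path from $o$ to $x$. Choose such a node $z$ on a $G$-path from $x$ to $y$ within the layers $\ge k$. Then $d_T(x',z)\le2D$, and Lemma 2(c) gives
$$d_G(x',z)\le A:=9\lceil2D/L\rceil .$$
So $x'$ lies in a layer $\ge k-A$, and therefore $d_G(x',x)\le A$. It follows that $d_T(x,c)\le(A+1)D$. The same bound holds for $y$.

Each group thus has $T$-diameter at most $2(A+1)D$. Every edge of $\hat T$ then has $d_T\le(2A+3)D$.

Finally, the definition of $L$ gives
$$\log(1/\gamma)\le\log(1/\kappa)+(L+1)\log(1/\rho).$$
Hence $D/L$, and with it $A$, is bounded in terms of $\rho,R,\nu$. Since $D=O(\log(2/\gamma))$, the theorem follows. ∎

## E Proof of Theorem 5

The hypothesis on $\gamma$ gives $q=(\rho-\gamma)/(1+\rho)\ge\rho/2$. Put $c=1-q-q\rho=1-\rho+\gamma$. Then
$$c^2\le(1-\rho)^2(1+\rho/2)^2\le1-\rho .\tag{4}$$

### E.1 The models

Attach $M$ paths, each with $M$ nodes, to a hub. Reserve one further node $\ell$, and attach any remaining nodes to the hub as leaves. In $T_k$, the node $\ell$ is a leaf attached to the tip of path $k$. All fields are zero and all edge correlations are $\rho$.

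Number each path from its tip $0$ to the hub $M$. The hub and its extra leaves are noiseless. On every path, set
$$f_s=(1-q)X_s-qX_{s-1}\qquad(1\le s\le M-1).$$
Each tip other than that of path $k$ has $f_0=(1-q)X_0$. On path $k$, write $\eta=X_\ell-\rho X_0$ and set
$$f_\ell=(1-q)X_\ell-qX_0=\gamma X_0+(1-q)\eta,\qquad f_0=(1-q)X_0-\frac{\gamma}{1-\rho^2}\,\eta .$$
The last term has absolute value at most $\gamma/(1-\rho)\le\rho/2\le q$. The model is therefore admissible by (1). Let $P_k$ be its law of $Y$.

Given all variables other than $X_\ell$, the variable $\eta$ has mean $0$ and variance $1-\rho^2$. This has two consequences. First, the law $Q$ of the readings other than $Y_\ell$ does not depend on $k$. Second, on path $k$,
$$\mathbb E[Y_0\mid X_0]=(1-q)X_0,\qquad \mathbb E[Y_\ell\mid X_0]=\gamma X_0,\qquad \mathbb E[Y_0Y_\ell\mid X_0]=0 .\tag{5}$$

### E.2 The divergence

Let $P_*$ be $Q$ together with an independent uniform $Y_\ell$. Fix $k$. Let $W$ denote all readings except $Y_\ell$ and the tip reading $Y_0$ of path $k$, and put $H=\mathbb E[X_0\mid W]$.

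Given $X_0$, the pair $(Y_0,Y_\ell)$ is independent of $W$. By (5),
$$P_k(y_0,y_\ell\mid W)=\frac{1+(1-q)y_0H+\gamma y_\ell H}{4},\qquad P_*(y_0,y_\ell\mid W)=\frac{1+(1-q)y_0H}{4}.$$
Consequently,
$$\mathrm{KL}(P_k\|P_*)\le\chi^2(P_k\|P_*)=\gamma^2\,\mathbb E\frac{H^2}{1-(1-q)^2H^2}\le\frac{\gamma^2}{q}\,\mathbb EH^2 .\tag{6}$$

To bound $\mathbb EH^2$, define along path $k$
$$\mathcal F_s=\sigma(Y_{s+1},\dots,Y_{M-1},X_M),\qquad H_s=\mathbb E[X_s\mid\mathcal F_s].$$
The hub is observed exactly, so $H=H_0$. Also $H_{M-1}=\rho X_M$.

For $1\le s\le M-1$, the pair $(X_{s-1},Y_s)$ is independent of $\mathcal F_s$ given $X_s$, and
$$\mathbb E[X_{s-1}\mid X_s]=\rho X_s,\qquad \mathbb E[Y_s\mid X_s]=cX_s,\qquad \mathbb E[X_{s-1}Y_s\mid X_s]=\gamma .$$
It follows that
$$\mathbb P(Y_s=y\mid\mathcal F_s)=\frac{1+cyH_s}{2},\qquad H_{s-1}=\frac{\rho H_s+\gamma Y_s}{1+cY_sH_s}.$$
Averaging over $Y_s$ and using (4),
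$$\mathbb E[H_{s-1}^2\mid\mathcal F_s]=\frac{\rho^2H_s^2+\gamma^2-2\rho\gamma cH_s^2}{1-c^2H_s^2}\le\rho H_s^2+\frac{\gamma^2}{\rho}.$$
Iterating gives
$$\mathbb EH^2\le\rho^{M+1}+\frac{\gamma^2}{\rho(1-\rho)}\le\frac{2\gamma^2}{\rho(1-\rho)} .$$
Together with (6) and $q\ge\rho/2$, this yields
$$\mathrm{KL}(P_k\|P_*)\le J:=\frac{4\gamma^4}{\rho^2(1-\rho)} .$$

### E.3 Conclusion

If $\Delta(\hat T,T_k)\le M$, then every neighbor of $\ell$ in $\hat T$ lies on path $k$ and is not the hub. So $\hat T$ determines $k$.

For uniformly random $k$, the mutual information between $k$ and the samples is at most $mJ$. Fano's inequality bounds the success probability by $(mJ+\log2)/\log M$. Since $M\ge16$, success probability at least $1/2$ forces $mJ\ge\frac14\log M$, which is the stated bound. ∎
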